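# Random Grouping and Cutting Planes for Block Saddle Point Problems with Outlying Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear saddle point problems with $p$ dual blocks, accessed one proximal subproblem at a time. The cost of the randomized primal-dual method of Dang and Lan, and of its successors, grows linearly with the norms of the blocks. We show that the largest singular values of each block need only enter through a logarithm, however strongly the blocks are correlated. Suppose that every block has norm at most $\sigma$ after a total of $K$ singular values are removed, and let $\kappa=\sigma\Omega_X\Omega_Y/\epsilon$, where $\Omega_X,\Omega_Y$ are the diameters of the feasible sets. A duality gap of at most $\epsilon$ can then be certified with
$$\tilde O\big(p+K+p\kappa+pK^{1/3}\kappa^{2/3}\big)$$
subproblems and block products in expectation. A variant reduces the leading term to $O(p\kappa)$, with no logarithmic factor. Smooth and unbounded problems are also treated.

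**Keywords.** Saddle point optimization, block coordinate methods, cutting planes, oracle complexity

## 1 Introduction

When the data of a convex problem are stored in many pieces, an algorithm is naturally measured by how often it consults one of them. We study this measure for
$$\min_{x\in X}\max_{y\in Y}\Big\{h(x)+\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-J_i(y_i)\big]\Big\},\qquad Y=Y_1\times\dots\times Y_p. \tag{1.1}$$
The sets $X\subseteq\mathbb R^n$ and $Y_i\subseteq\mathbb R^{m_i}$ are nonempty, closed and convex. The functions $h$ and $J_i$ are closed and convex, and $A=(A_1;\dots;A_p)$. This model includes regularized loss minimization and separable programs with linear coupling constraints.

For sets of diameters $\Omega_X$ and $\Omega_Y$, Dang and Lan [6] proved that their randomized primal-dual (RPD) method needs
$$O\big(p^{3/2}\|A\|\Omega_X\Omega_Y/\epsilon\big) \tag{1.2}$$
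iterations to bring a relaxed expected gap below $\epsilon$. Each iteration solves one primal and one dual subproblem. Later work [2, 3, 4, 18] improved both the criterion and the dependence on $p$. The best bound we know for the expected duality gap is
$$\tilde O\big(p+p\max_i\|A_i\|\,\Omega_X\Omega_Y/\epsilon\big), \tag{1.3}$$
stated for scalar blocks by Alacaoglu, Cevher and Wright [1]. For objective error and feasibility, they also replace $p\max_i\|A_i\|$ by $\sum_i\|A_i\|$. Recent extensions allow primal blocks and general couplings [14, 22]. In bounds of this type, one large singular value per block is as expensive as a uniformly large spectrum.

Other methods exploit low rank. Dong et al. [7] minimize a sum of functions, each depending on few coordinates, with a number of subgradient calls nearly linear in the total number of these coordinates. Their result requires exactly low-dimensional components. Karmarkar, O'Carroll and Sidford [11] bound the number of full products with $A$ in terms of its Schatten norms, but treat $h$ and $J_i$ as explicitly known. Fomin and Gasnikov [10] combine cutting planes in one small block with accelerated steps in one large block. None of these results gives the saving due to block sampling in (1.3).

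We obtain the two savings together. Let the blocks have norm at most $\sigma$ after $K$ singular values are removed in total, and put $\kappa=\sigma\Omega_X\Omega_Y/\epsilon$. Our main result (Theorem 5 and Corollary 6) replaces (1.2) and (1.3) by the expected cost
$$\tilde O\big(\mathcal N(\kappa)\big),\qquad \mathcal N(\kappa):=p+K+p\kappa+pK^{1/3}\kappa^{2/3}. \tag{1.4}$$
The norm of $A$ appears only inside logarithms, and the true duality gap of the output is at most $\epsilon$ with probability one. The outlying directions may differ between blocks, and the remaining parts of the blocks may even coincide. Theorem 9 gives a variant with non-uniform sampling that is never worse in order than (1.3).

These are oracle bounds. Between oracle calls our methods solve explicit convex programs of polynomial size, and we claim no improvement in arithmetic cost.

Several ingredients are borrowed:

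- The center is a regularized form of the inscribed ellipsoid center of Tarasov, Khachiyan and Erlikh [20]. A similar Gaussian potential appears in confidence-weighted learning [8].
- The cuts come from projective splitting [5, 9] on Spingarn's consensus space [19], with relative error tests as in [17].
- The output is formed from an accuracy certificate [13].
- The similarity of randomly formed groups is familiar from distributed learning [16].

What is new is a center that gains a constant amount of potential from a call to a single random group, while each call is answered by block sampling inside that group. The number of groups then balances the cost of the outliers against the cost of the rest.

Section 2 fixes the criteria and the cost model. Section 3 presents the algorithm and the main results. Section 4 contains extensions, and Section 5 concludes.

## 2 Termination criteria and cost model

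Let $Z=X\times Y$, and fix $z^1=(x^1,y^1)\in Z$. Let $\psi_0$ and $\psi_i$ denote $h$ and $J_i$ extended by $+\infty$ outside $X$ and $Y_i$. For $z=(x,y)$, put
$$\psi(z)=\psi_0(x)+\sum_i\psi_i(y_i),\qquad S_Az=(A^Ty,-Ax).$$
The operator $S_A$ is skew. The gap function and the duality gap are
$$Q(w,u)=\psi(w)-\psi(u)+\langle S_Aw,w-u\rangle,\qquad \operatorname{gap}(w)=\sup_{u\in Z}Q(w,u).$$
By convexity,
$$v\in\partial\psi(w)+S_Aw\quad\Longrightarrow\quad Q(w,u)\le\langle v,w-u\rangle\quad\forall u\in Z. \tag{2.1}$$
When $Z$ is unbounded, we ask for such a $v$ of small norm.

The *cost* of a method is its total number of products with a single $A_i$ or $A_i^T$, plus its number of subproblems
$$\min_w\big\{\psi_i(w)+\langle c,w\rangle+\tfrac\eta2\|w\|^2\big\},\qquad 0\le i\le p,\quad \eta>0.$$
An RPD iteration has constant cost. Translating or rescaling $x$ and $y$ preserves the form of these subproblems, as does adding linear terms or multiples of squared norms.

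We assume that orthogonal projectors $P_i$ of ranks $k_i\ge0$ are given, and write
$$L_i=P_iA_i,\qquad C_i=A_i-L_i,\qquad \|C_i\|\le\sigma,\qquad K=\sum_ik_i. \tag{2.2}$$
Then $A=L+C$ and $\|L\|\le\|A\|$. Forming $L$ explicitly takes $K$ block products. The choice $P_i=0$ is always allowed, so (2.2) does not restrict the problem.

The best projectors give $\sigma=\max_i\sigma_{k_i+1}(A_i)$, where $\sigma_l(\cdot)$ is the $l$-th singular value. Randomized subspace iteration attains this within a factor of two using $\tilde O(K)$ block products [12].

## 3 The algorithm and main results

In Subsections 3.1 and 3.2, all of $\psi_0,\dots,\psi_p$ are $\mu$-strongly convex, and $z^*$ is the saddle point. Subsections 3.3 and 3.4 remove this assumption by regularization.

### 3.1 The randomly grouped primal-dual method

Fix a number of groups $g\in\{1,\dots,p\}$, a bound $R\ge\|z^1-z^*\|$, and a tolerance $0<\delta\le\mu R$. Set
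$$\ell=\|A\|+\mu,\quad M=\lceil\log_2(6\ell R/\delta)\rceil,\quad \rho=\mu+\sigma\sqrt{2Mg},\quad \Lambda=\max\{1,\|A\|/\rho\}.$$
The method has $M$ stages, each designed to halve the distance to $z^*$.

**Scaling.** Stage $t$ starts at a point $z^t$ with radius $R_t=2^{1-t}R$. Substitute $z^t+R_tz$ for $z$, divide the objective by $\rho R_t^2$, and move the resulting linear terms into $\psi$. This costs $2p$ block products. Within a stage we keep the same symbols for the scaled data. Thus the stage starts at the origin, its radius is one, and
$$\mu\le1,\qquad g\sigma^2\le\frac1{2M},\qquad \|L\|\le\Lambda. \tag{3.1}$$

**Groups.** Split $\{1,\dots,p\}$ into batches of $g$ consecutive indices, the last possibly shorter. For each batch draw an independent uniform shift $o\in\mathbb Z_g$, and assign its index $i$ to group $i+o \bmod g$. The groups $I_1,\dots,I_g$ have at most $\lceil p/g\rceil$ members each.

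Each group receives a copy of the primal variable and a share of $\psi_0$. Its operator is
$$T_j(\xi,y_{I_j})=\Big(g^{-1/2}\partial\psi_0(\sqrt g\,\xi)+\sqrt g\sum_{i\in I_j}C_i^Ty_i,\ \ \big(\partial\psi_i(y_i)-\sqrt g\,C_i\xi\big)_{i\in I_j}\Big).$$
This operator is $\mu$-strongly monotone and does not involve $L$.

Let $U_jz=(x/\sqrt g,\,y_{I_j})$, so that $U=(U_1;\dots;U_g)$ is an isometry. For $\zeta=(z,\nu)$ with $\nu\perp\operatorname{range}U$, define
$$u(\zeta)=Uz,\qquad b(\zeta)=US_Lz+\nu .$$
Their components satisfy
$$\sum_j\langle u_j(\zeta),b_j(\zeta)\rangle=0. \tag{3.2}$$

A *query* to group $j$ at $\zeta$ returns a pair $(w,a)$ with $a\in T_j(w)$ and
$$\langle a+b_j(\zeta),w-u_j(\zeta)\rangle\le-\tfrac14\big(\|a+b_j(\zeta)\|^2+\|w-u_j(\zeta)\|^2\big). \tag{3.3}$$
The answers of group $j$ are stored in a set $\mathcal A_j$. Each answer defines the affine function
$$\lambda_{w,a}(\zeta)=\langle a,w-u_j(\zeta)\rangle+\langle b_j(\zeta),w\rangle
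=\langle a+b_j(\zeta),w-u_j(\zeta)\rangle+\langle u_j(\zeta),b_j(\zeta)\rangle. \tag{3.4}$$

**Discounting the outliers.** The subspace $\operatorname{range}L^T\times\prod_i\operatorname{range}L_i$ has dimension at most $2K$. Let $B$ multiply it by $1/\Lambda$ and fix its orthogonal complement. Then $BS_L=S_LB=S_L/\Lambda$.

The matrix $B$ is block diagonal. Let $D_j$ consist of its blocks for $x$ and $y_{I_j}$, and let $D=\operatorname{diag}(D_j)$. Write $B\zeta=(Bz,\nu)$ and
$$N_j(w,a)=\|w\|^2+\|D_ja\|^2,\qquad N_j[\zeta]=N_j(u_j(\zeta),b_j(\zeta)).$$
Since $DU=UB$, the symmetric contraction $D$ preserves $\operatorname{range}U$ and its complement. Hence $\|Db(\zeta)\|\le\|\zeta\|$. Also $u_j(B\zeta)=D_jU_jz$ and $\|b(B\zeta)\|\le\|\zeta\|$. It follows that
$$\sum_jN_j[\zeta]\le2\|\zeta\|^2, \tag{3.5}$$
$$|\langle a,u_j(B\zeta)\rangle|+|\langle w,b_j(B\zeta)\rangle|\le\sqrt{2N_j(w,a)}\,\|\zeta\|\qquad\forall\, w,a. \tag{3.6}$$

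**Centers.** Let $\mathbb B$ be the Euclidean unit ball. For a polyhedron $\mathcal P$ with nonempty interior, put
$$V(\mathcal P)=\min\big\{\|c\|^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma:\ \Sigma\succ0,\ c+\Sigma^{1/2}\mathbb B\subseteq\mathcal P\big\}\ge0. \tag{3.7}$$
This is a strongly convex program in $(c,\Sigma^{1/2})$. We call the optimal $c$ the *center* of $\mathcal P$. By Fischer's determinant inequality, appending unconstrained coordinates leaves $V$ unchanged and appends zeros to the center.

A stage uses the constants
$$\gamma=\mu/4,\qquad \beta=\gamma/(6g),\qquad s=\sqrt\beta/2,\qquad \Theta=9\Lambda^2.$$
It proceeds in epochs. In epoch $e$ it maintains a polyhedron in the variables $(\zeta,\tau_1,\dots,\tau_e)$, with each $\tau_l\in\mathbb R^g$. The center and $V$ are always computed in the coordinates
$$\Big(\frac\zeta s,\ \frac{\tau_1}\Theta,\ \frac{\tau_2-\tau_1}\beta,\ \dots,\ \frac{\tau_e-\tau_{e-1}}\beta\Big). \tag{3.8}$$

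**Algorithm 1 (one stage).** Draw the groups and query each at $\zeta=0$. Set $e=1$ and $\bar\zeta_1=0$. Start with the single constraint $\sum_j\tau_{1,j}\ge\gamma/2$, and repeat the following steps.

1. Test whether
$$\max_{\|\zeta\|^2\le2}\ \sum_j\min_{(w,a)\in\mathcal A_j}\lambda_{w,a}(\zeta)\le\gamma .$$
If so, choose probability weights $\alpha$ on each $\mathcal A_j$ such that $\sum_j\sum_{\mathcal A_j}\alpha_{w,a}\lambda_{w,a}\le\gamma$ on this ball. Return $U^T\hat w$, where $\hat w_j=\sum_{\mathcal A_j}\alpha_{w,a}w$.
2. Compute the center $(\zeta,\tau_1,\dots,\tau_e)$.
3. If $\|\zeta-\bar\zeta_e\|^2>\gamma$, increase $e$ by one, set $\bar\zeta_e=\zeta$, add the constraint $\sum_j\tau_{e,j}\ge\gamma/2$, and go to Step 2.
4. Choose $j$ with
$$\tau_{e,j}\ge\theta_j:=\langle u_j(\zeta),b_j(\zeta)\rangle+\tfrac14N_j[\zeta-\bar\zeta_e].$$
Query group $j$ at $\zeta$, and add the linear constraint
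$$\tau_{e,j}\le\lambda_{w,a}(\zeta)+\tfrac18N_j\big(w-u_j(\bar\zeta_e),\,a+b_j(\bar\zeta_e)\big). \tag{3.9}$$

The weights in Step 1 exist by the minimax theorem. The index in Step 4 exists because (3.2) and (3.5) give $\sum_j\theta_j\le\gamma/2\le\sum_j\tau_{e,j}$. Apart from the queries, Algorithm 1 uses only $L$ and the stored answers.

**Algorithm 2 (the full method).** Run $M$ stages from $z^1$, starting each at the output of the previous one. Call the result $z$. In the original variables, compute
$$\hat z=\arg\min_w\big\{\psi(w)+\langle S_Az,w\rangle+\tfrac\ell2\|w-z\|^2\big\},\qquad v=(\ell I-S_A)(z-\hat z).$$
Return $(\hat z,v)$ if $\|v\|\le\delta$. Otherwise start again from $z^1$.

### 3.2 Convergence analysis

We first show that a cut through the center raises $V$ by a constant, in any dimension.

**Lemma 1.** *Let $\mathcal P'\subseteq\mathcal P$ be polyhedra with nonempty interiors and centers $c'$ and $c$.*

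*a) $V(\mathcal P')\ge V(\mathcal P)+\|c'-c\|^2$.*

*b) If $c\notin\operatorname{int}\mathcal P'$, then $V(\mathcal P')\ge V(\mathcal P)+1/5$.*

*Proof.* Part a) follows from optimality and strong convexity in (3.7).

For b), write the optimal matrices as $\Sigma=FF^T$ and $\Sigma'=FW^2F^T$, where $W$ is positive diagonal with smallest entry $\omega$. Write $c'-c=Fd$. Since $c$ is not interior to the second ellipsoid, $\|W^{-1}d\|\ge1$.

Take a constraint of $\mathcal P$ with normal $a$, and put $f=F^Ta$. Its slacks at $c$ and $c'$ satisfy $r\ge\|f\|$ and $r'\ge\|Wf\|$. Its slack $\bar r$ at $\bar c=(c+c')/2$ therefore obeys
$$\bar r\ge\big\|\tfrac{I+W}2f\big\|,\qquad \bar r^2=rr'+\tfrac14\langle f,d\rangle^2\ge f^T\big(W+\tfrac14dd^T\big)f .$$
Thus both
$$\Sigma_1=F\big(\tfrac{I+W}2\big)^2F^T\quad\text{and}\quad\Sigma_2=F\big(W+\tfrac14dd^T\big)F^T$$
are feasible for $\mathcal P$ at $\bar c$. The parallelogram law and $W\preceq(\frac{I+W}2)^2\preceq\frac{I+W^2}2$ give, for $l=1,2$,
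$$\|\bar c\|^2+\operatorname{tr}\Sigma_l\le\tfrac12\big(\|c\|^2+\operatorname{tr}\Sigma+\|c'\|^2+\operatorname{tr}\Sigma'\big).$$

The ratio $\det\Sigma_l/\sqrt{\det\Sigma\det\Sigma'}$ is at least $(1+\omega)^2/(4\omega)$ for $l=1$. For $l=2$ it equals $1+d^TW^{-1}d/4\ge1+\omega/4$. The first bound is at least $9/8$ when $\omega\le1/2$, and the second is when $\omega\ge1/2$. Hence
$$V(\mathcal P)\le\tfrac12\big(V(\mathcal P)+V(\mathcal P')\big)-\ln\tfrac98 ,$$
and $2\ln\frac98>\frac15$. ∎

The next lemma answers a query by randomized dual coordinate steps in the style of [15].

**Lemma 2.** *A query to a group with $d$ members has expected cost $O(d\ln 2d)$.*

*Proof.* Abbreviate $u_j(\zeta),b_j(\zeta)$ to $u_j,b_j$. The operator $w\mapsto T_j(w)+b_j+w-u_j$ is the saddle operator of
$$H(\xi)+\langle\tilde C\xi,y\rangle-\sum_{i\in I_j}G_i(y_i).$$
Here $H$ and $G_i$ are $1$-strongly convex, and $\tilde C_i=\sqrt g\,C_i$ has norm at most one by (3.1). Let $w^\sharp=(\xi^\sharp,y^\sharp)$ be the saddle point, and put $r=\|u_j-w^\sharp\|$ and $\xi(y)=\nabla H^*(-\tilde C^Ty)$.

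Start at the dual part of $u_j$. At each step draw $i\in I_j$ uniformly and set
$$y_i^+=\arg\min_{y'}\big\{G_i(y')-\langle\tilde C_i\xi(y),y'\rangle+\tfrac12\|y'-y_i\|^2\big\}.$$
A step has constant cost if $\tilde C^Ty$ is maintained.

Let $e=y-y^\sharp$ and
$$\varphi(y)=H^*(-\tilde C^Ty)-H^*(-\tilde C^Ty^\sharp)+\langle\tilde C\xi^\sharp,e\rangle .$$
This function is convex and $1$-smooth in each block, and $0\le\varphi(y)\le\frac d2\|e\|^2$. Strong monotonicity of $\partial G_i$ gives
$$\langle-\nabla_i\varphi(y)-(e_i^+-e_i),\,e_i^+\rangle\ge\|e_i^+\|^2 .$$
Together with block smoothness, this yields
$$\varphi(y^+)\le\varphi(y)-\langle\nabla_i\varphi(y),e_i\rangle-\tfrac32\|e_i^+\|^2+\tfrac12\|e_i\|^2 .$$
Since $\langle\nabla\varphi(y),e\rangle\ge\varphi(y)$, the quantity $\varphi+\frac32\|e\|^2$ contracts in expectation by the factor $1-\frac2{3d}$. Initially it is at most $2dr^2$. After $\lceil6d\ln4d\rceil$ steps we have $\mathbb E\|e\|^2\le r^2/(192d^3)$. So $\|e\|\le r/(6d^{3/2})$ with probability at least $1/2$.

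Now compute $y_i'=\nabla G_i^*(\tilde C_i\xi(y))$ for all $i\in I_j$, and put $w=(\xi(y),y')$. The saddle operator at $w$ contains $\varrho=(\tilde C^T(y'-y),0)$. Thus
$$a=\varrho-b_j-(w-u_j)\in T_j(w).$$
We have $\|\xi(y)-\xi^\sharp\|\le\sqrt d\|e\|$ and $\|y'-y^\sharp\|\le d\|e\|$. On the event above, $\|\varrho\|\le r/3$ and $\|w-u_j\|\ge2r/3$. Hence $\|\varrho\|\le\frac12\|w-u_j\|$, and squaring gives (3.3). We test (3.3) and repeat the procedure if it fails. ∎

The following proposition is the main step. Its bound holds for every partition and all admissible answers.

**Proposition 3.** *Algorithm 1 terminates after*
$$O\big(g/\gamma+(K+g)\ln(2p\Lambda)\big)$$
*queries.*

*Proof.* Consider an execution of Step 2, with polyhedron $\mathcal P$ and $E$ epochs. We construct an ellipsoid in $\mathcal P$. This shows that $V=V(\mathcal P)$ is finite and bounds it.

*The center of the ellipsoid.* The last test in Step 1 failed. So some $\zeta^\circ$ with $\|\zeta^\circ\|^2\le2$ satisfies
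$$\sum_j\tau_j^\circ>\gamma,\qquad \tau_j^\circ:=\min_{\mathcal A_j}\lambda_{w,a}(\zeta^\circ).$$
The initial answer of group $j$ has $\langle a,w\rangle\le-\frac14(\|a\|^2+\|w\|^2)$. Hence $\tau_j^\circ\le\|u_j(\zeta^\circ)\|^2+\|b_j(\zeta^\circ)\|^2$. The positive entries of $\tau^\circ$ therefore sum to at most $4\Lambda^2$. As the full sum is positive, $\|\tau^\circ\|_1\le8\Lambda^2$. Consequently $\|\tau^\circ-2\beta\mathbf 1\|\le\Theta$.

*The ellipsoid.* Let $(\xi,\chi_1,\dots,\chi_E)$ range over the unit ball, and set
$$\zeta=\zeta^\circ+sB\xi,\qquad \tau_{e,j}=\tau_j^\circ-2\beta+\phi_{e,j}(\xi)+\beta\chi_{e,j},$$
where
$$\phi_{e,j}(\xi)=s\langle b_j(\bar\zeta_e),u_j(B\xi)\rangle+s\langle u_j(\bar\zeta_e),b_j(B\xi)\rangle .$$

Polarizing (3.2) gives $\sum_j\phi_{e,j}=0$. Therefore $\sum_j\tau_{e,j}\ge\gamma-3g\beta=\gamma/2$, as required.

Next take a constraint (3.9), and let $\pi$ denote its last term. By (3.4) and (3.6),
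$$
\begin{aligned}
\phi_{e,j}(\xi)-\big[\lambda_{w,a}(\zeta)-\lambda_{w,a}(\zeta^\circ)\big]
&=s\langle a+b_j(\bar\zeta_e),u_j(B\xi)\rangle-s\langle w-u_j(\bar\zeta_e),b_j(B\xi)\rangle\\
&\le4s\sqrt\pi\le\pi+4s^2=\pi+\beta .
\end{aligned}
$$
Since $\tau_j^\circ\le\lambda_{w,a}(\zeta^\circ)$ and $\chi_{e,j}\le1$, the constraint holds. So the ellipsoid lies in $\mathcal P$.

*Its value.* In the coordinates (3.8), its center has squared norm at most $2/s^2+1$. Its linear part $F$ is block lower triangular, with diagonal blocks $B,(\beta/\Theta)I,I,\dots,I$. For $\Sigma=FF^T$ we get
$$-\ln\det\Sigma\le4K\ln\Lambda+2g\ln(\Theta/\beta).$$

The diagonal blocks are contractions. Thus $\operatorname{tr}(\Sigma-I)$ is at most the sum of squares of the entries outside them. We have $\phi_{1,j}=0$. For $e\ge2$, the row of $(\tau_{e,j}-\tau_{e-1,j})/\beta$ has one entry $-1$, together with the coefficients of $(\phi_{e,j}-\phi_{e-1,j})/\beta$. By (3.6) and (3.5),
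$$\operatorname{tr}(\Sigma-I)\le(E-1)g+\frac{4s^2}{\beta^2}\sum_{e=2}^E\|\bar\zeta_e-\bar\zeta_{e-1}\|^2 .$$

The points $\bar\zeta_e/s$ are components of the centers of nested polyhedra containing $\mathcal P$, beginning with the whole space. Step 3 and Lemma 1a) give
$$(E-1)\gamma\le\sum_{e=2}^E\|\bar\zeta_e-\bar\zeta_{e-1}\|^2\le s^2V. \tag{3.10}$$
With our constants, $\operatorname{tr}(\Sigma-I)\le V/24+V/4$. Collecting terms,
$$\tfrac{17}{24}V\le\frac{48g}\gamma+1+4K\ln\Lambda+2g\ln\frac{54g\Lambda^2}\gamma. \tag{3.11}$$

*Progress.* Let $\zeta$ be the query point in Step 4. The triangle inequality and $\|D_j\|\le1$ bound the last term of (3.9) by
$$\tfrac14\big(\|w-u_j(\zeta)\|^2+\|a+b_j(\zeta)\|^2\big)+\tfrac14N_j[\zeta-\bar\zeta_e].$$
By (3.3) and (3.4), the right side of (3.9) at $\zeta$ is then at most $\theta_j\le\tau_{e,j}$. So the center is not interior to the new polyhedron.

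Unless the stage now stops, Lemma 1b) shows that $V$ has increased by at least $1/5$. It never decreases. Hence (3.11) bounds the number of queries, and (3.10) bounds the number of epochs. ∎

The random choice of groups is used in the next lemma. It keeps the multipliers of the primal copies small even when all the $C_i$ are equal.

**Lemma 4.** *If $\|z^*\|\le1$ in the scaled variables, the output of Algorithm 1 is within $1/2$ of $z^*$ with probability at least $1-1/(2M)$.*

*Proof.* Let $\nu^*_j$ have dual part zero and primal part
$$g^{-1/2}C^Ty^*-\sqrt g\sum_{i\in I_j}C_i^Ty_i^* .$$
These parts sum to zero, so $\nu^*\perp\operatorname{range}U$. Put $\zeta^*=(z^*,\nu^*)$. The conditions $-A^Ty^*\in\partial\psi_0(x^*)$ and $A_ix^*\in\partial\psi_i(y_i^*)$ give
$$-b_j(\zeta^*)\in T_j(u_j(\zeta^*)).$$

Consider one batch. Let $c_j=C_i^Ty_i^*$ if its member $i$ goes to group $j$, and let $c_j=0$ if no member does. Let $\bar c$ be the average of the $c_j$. The batch contributes $\sqrt g(\bar c-c_j)_j$ to the primal parts of $\nu^*$.

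These contributions are independent and have mean zero. Each has squared norm at most $g\sigma^2\sum_{i\in\text{batch}}\|y_i^*\|^2$. Thus $\mathbb E\|\nu^*\|^2\le g\sigma^2\le1/(2M)$. By Markov's inequality, $\|\zeta^*\|^2\le2$ with the stated probability.

On this event, Step 1, (3.2), (3.4) and strong monotonicity give
$$\frac\mu4\ge\sum_j\sum_{\mathcal A_j}\alpha_{w,a}\langle a+b_j(\zeta^*),w-U_jz^*\rangle\ge\mu\|\hat w-Uz^*\|^2 .$$
Finally, $\|U^T\hat w-z^*\|\le\|\hat w-Uz^*\|$. ∎

We can now state the main theorem, in the original variables.

**Theorem 5.** *Let $\psi_0,\dots,\psi_p$ be $\mu$-strongly convex, and assume (2.2). Put $\kappa=\sigma/\mu$ and $\mathcal L=\ln\big(6p(\|A\|+\mu)R/\delta\big)$.*

*a) With probability one, Algorithm 2 returns $\hat z\in Z$ and $v\in\partial\psi(\hat z)+S_A\hat z$ with $\|v\|\le\delta$. Its expected cost is*
$$O\Big(\mathcal L^3\Big[p+\frac{pK}g+p\sqrt g\,\kappa\Big]\Big).$$

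*b) Let $g=\min\{p,\max\{1,\lceil(K/\kappa)^{2/3}\rceil\}\}$, or $g=p$ if $\kappa=0$. Then the expected cost is $O(\mathcal L^3\mathcal N(\kappa))$.*

*Proof.* The inclusion is the optimality condition for $\hat z$.

By Lemma 4 and a union bound, $\|z-z^*\|\le2^{-M}R\le\delta/(6\ell)$ with probability at least $1/2$. The map $z\mapsto\hat z$ is $2$-Lipschitz and fixes $z^*$. Hence $\|v\|\le2\ell\cdot3\|z-z^*\|\le\delta$ on this event. The expected number of attempts is at most two.

In the original variables, $1/\gamma=4\rho/\mu=O(1+\kappa\sqrt{Mg})$. By Proposition 3, a stage makes
$$O\big(g^{3/2}\kappa\sqrt M+(K+g)\mathcal L\big)$$
queries. By Lemma 2, each has expected cost $O((p/g)\ln2p)$. There are $M=O(\mathcal L)$ stages, which proves a).

For b), either $g=p$ or $pK/g\le pK^{1/3}\kappa^{2/3}$. Also $\sqrt g\,\kappa\le\kappa+K^{1/3}\kappa^{2/3}$. Substitute these bounds in a). ∎

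### 3.3 General bilinear problems over bounded sets

We now return to the setting of the main theorem of [6].

**Corollary 6.** *Let $h$ and $J_i$ be convex, and let $X,Y$ have diameters at most $\Omega_X,\Omega_Y$. A point $\hat z\in Z$ satisfying $\operatorname{gap}(\hat z)\le\epsilon$ with probability one can be computed at expected cost*
$$O\Big(\mathcal N\big(\sigma\Omega_X\Omega_Y/\epsilon\big)\,\ln^3\big(2p+\|A\|\Omega_X\Omega_Y/\epsilon\big)\Big).$$

*Proof.* Rescale so that $\Omega_X=\Omega_Y=1$, which multiplies $A$ by $\Omega_X\Omega_Y$. Add $\frac\epsilon2\|z-z^1\|^2$ to $\psi$. Apply Theorem 5 with $\mu=\epsilon$, $R=\sqrt2$ and $\delta=\epsilon/3$. For the original problem, (2.1) gives
$$Q(\hat z,u)\le\langle v-\epsilon(\hat z-z^1),\hat z-u\rangle\le\sqrt2\,\delta+\tfrac\epsilon4\|u-z^1\|^2\le\epsilon .$$
∎

Some remarks are in order.

First, $K=0$ recovers (1.3) up to logarithms. If the blocks have exactly low rank, then $\sigma=0$ and the cost is $\tilde O(p+K)$, the proximal analogue of [7].

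Second, suppose each block has one singular value equal to $p$ and the others equal to one. Let $\Omega_X\Omega_Y/\epsilon=\sqrt p$. Up to logarithms, the bounds compare as follows.

| Method | Bound |
|---|---|
| RPD, (1.2) | at least $p^3$ |
| Best previous bound, (1.3) | $p^{5/2}$ |
| Theorem 5 with $g=1$ or $g=p$ | $p^2$ |
| Theorem 5 with $g\approx p^{1/3}$ | $p^{5/3}$ |

So an intermediate number of groups improves polynomially on both extremes.

Third, for $\kappa\ge\max\{K,1\}$ the cost is $\tilde O(p\kappa)$. Woodworth and Srebro [21] study finite sums with proximal oracles, a closely related model with identical blocks $A_i=\sigma I$. In our normalization their lower bounds are $\Omega(p\kappa)$ for randomized methods and $\Omega(p^{3/2}\kappa)$ for deterministic ones. In this range we match the randomized bound up to logarithms, although our blocks have outliers and theirs do not.

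### 3.4 Smooth bilinear problems

For $1$-strongly convex $J_i$, the bound in [6] is $O\big((p^{3/2}\|A\|\Omega_X+p\Omega_Y)/\sqrt\epsilon\big)$.

**Corollary 7.** *In Corollary 6, suppose also that each $J_i$ is $1$-strongly convex. Then the expected cost can be taken to be $\tilde O\big(\mathcal N(\sigma\Omega_X/\sqrt\epsilon)\big)$.*

*Proof.* Rescale $x$ so that the diameter bound for $X$ becomes $\sqrt\epsilon$. This multiplies $A$ by $\Omega_X/\sqrt\epsilon$. Add $\frac12\|x-x^1\|^2$ to $h$. Apply Theorem 5 with $\mu=1$, $R=(\epsilon+\Omega_Y^2)^{1/2}$ and $\delta=\epsilon/(2R)$. As above, $\operatorname{gap}(\hat z)\le\delta R+\epsilon/4\le\epsilon$. ∎

## 4 Generalizations

### 4.1 Unbounded problems

**Corollary 8.** *Let $h$ and $J_i$ be convex, and suppose a saddle point lies within a known distance $R$ of $z^1$. At expected cost $\tilde O(\mathcal N(\sigma R/\epsilon))$, one can compute $\hat z$ and $v'\in\partial\psi(\hat z)+S_A\hat z$ with $\|v'\|\le\epsilon$.*

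*Proof.* Add $\frac\mu2\|z-z^1\|^2$ to $\psi$, with $\mu=\epsilon/(3R)$. By monotonicity, the regularized saddle point is also within $R$ of $z^1$. Apply Theorem 5 with $\delta=\mu R$. Strong monotonicity gives $\|\hat z-z^1\|\le2R$. So $v'=v-\mu(\hat z-z^1)$ has norm at most $3\mu R=\epsilon$. ∎

For $X=\mathbb R^n$ and $h(x)=-\langle c,x\rangle$, this gives $\|\sum_iA_i^T\hat y_i-c\|\le\epsilon$. It therefore covers separable programs with linear constraints. Unlike the corresponding result in [6], it requires the bound $R$.

### 4.2 Non-uniform sampling and the leading term

With one group we can avoid restarts and remove the logarithms from the leading term. We also allow unequal block norms, as suggested at the end of [6]. This variant uses the values of $h$ and $J_i$, and we include their evaluations in the cost.

**Theorem 9.** *Let $X,Y$ be as in Corollary 6. Suppose $\|C_i\|\le\sigma_i$, and let $\Gamma=\sum_i\sigma_i>0$. Put $\Lambda=\max\{1,p\ln(2p)\|L\|/\Gamma\}$. A point with $\operatorname{gap}(\hat z)\le\epsilon$ with probability one can be computed at expected cost*
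$$O\Big(\frac{\Gamma\,\Omega_X\Omega_Y}\epsilon+p\ln(2p)\big(1+\operatorname{rank}(L)\ln\Lambda\big)\Big).$$

Rescale so that $\Omega_X=\Omega_Y=1$ and $z^1=0$, and put $\rho=\Gamma/(p\ln2p)$. Given $z=(\bar x,\bar y)$, define
$$H(x)=\psi_0(x)+\langle Lx,\bar y\rangle+\tfrac\rho2\|x-\bar x\|^2,\qquad G(y)=\sum_i\psi_i(y_i)-\langle L\bar x,y\rangle+\tfrac\rho2\|y-\bar y\|^2 .$$
Let $Q^z$ be the gap function of $H(x)+\langle Cx,y\rangle-G(y)$, and let $w^\sharp$ be its saddle point. Put $\delta(w)=\max_uQ^z(w,u)$.

The next lemma uses the iteration of [1, 3], with slowly increasing averaging weights as in [1, 18].

**Lemma 10.** *At cost $O(p\ln2p)$ one can compute $w\in Z$ with $\mathbb E\,\delta(w)\le\rho r^2/32$, where $r=\|z-w^\sharp\|$.*

*Proof.* Let $\eta=4\Gamma$, $\pi_i=\frac1{2p}+\frac{\sigma_i}{2\Gamma}$, and $\Pi=\operatorname{diag}(\pi_iI)$. Then $\|C_i\|\le\eta\pi_i/2$ and $\|C\|\le\eta/4$.

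Start from $x^0=\bar x$ and
$$y^0=\arg\min_y\big\{G(y)-\langle C\bar x,y\rangle+\tfrac\eta2\|y-\bar y\|^2\big\}.$$
Write $G=\sum_iG_i$. At step $t$ define
$$
\begin{aligned}
\tilde x^t&=\arg\min_x\big\{H(x)+\langle Cx,y^t\rangle+\tfrac\eta2\|x-x^t\|^2\big\},\\
\tilde y_i^t&=\arg\min_{y_i}\big\{G_i(y_i)-\langle C_i\tilde x^t,y_i\rangle+\tfrac{\eta\pi_i}2\|y_i-y_i^t\|^2\big\}.
\end{aligned}
$$
Draw $i$ with probability $\pi_i$, and compute $\tilde y_i^t$ for that block only. Replace $y_i^t$ by it to obtain $y^{t+1}$. Then set
$$x^{t+1}=\tilde x^t-\eta^{-1}C^T\Pi^{-1}(y^{t+1}-y^t).$$

For the analysis, translate $w^\sharp$ to the origin and absorb linear and constant terms. Then $H,G,H^*,G^*$ are nonnegative and vanish at zero. Comparing $y^0$ with $0$ gives
$$G(y^0)+\tfrac\eta2\|y^0\|^2\le\tfrac\eta2\|\bar y+C\bar x/\eta\|^2 .$$
Thus $G(y^0)\le\eta r^2$ and $\|(x^0,y^0)\|\le\frac54r$.

The optimality conditions are
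$$a^t:=\eta(x^t-\tilde x^t)-C^Ty^t\in\partial H(\tilde x^t),\qquad c^t:=C\tilde x^t-\eta\Pi(\tilde y^t-y^t)\in\partial G(\tilde y^t).$$
Put $d=\tilde y^t-y^t$, and let $\mathbb E_t$ be expectation over the current index. Expanding squares gives
$$
\begin{aligned}
\mathbb E_t\|x^{t+1}\|^2&\le\|x^t\|^2-\tfrac2\eta\langle a^t+C^T\tilde y^t,\tilde x^t\rangle+\tfrac14\langle\Pi d,d\rangle,\\
\mathbb E_t\|y^{t+1}\|^2&=\|y^t\|^2+\tfrac2\eta\langle C\tilde x^t-c^t,\tilde y^t\rangle-\langle\Pi d,d\rangle .
\end{aligned}
$$
Let $\Delta_t=H(\tilde x^t)+H^*(a^t)+G(\tilde y^t)+G^*(c^t)$. Adding the two lines, using Fenchel's equality and summing over $t$, we get
$$\mathbb E\|(x^t,y^t)\|^2\le\tfrac{25}{16}r^2,\qquad \sum_t\mathbb E\Delta_t\le\eta r^2,\qquad \sum_t\mathbb E\|y^{t+1}-y^t\|^2\le\tfrac{25}{12}r^2. \tag{4.1}$$

Run $T_0+T_1$ steps, where $T_0=\lceil2p\ln2p\rceil$ and $T_1=\lceil128\eta/\rho\rceil$. Take weights $\omega_t\propto(1-\frac1{2p})^{\max\{T_0-t,0\}}$ summing to one. Their maximum $\bar\omega$ is at most $1/T_1$, and $\omega_0\le\bar\omega/(2p)$. Output $w=(\hat x,\hat y)$, where
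$$\hat x=\sum_t\omega_t\tilde x^t,\qquad \hat y=\bar\omega y^0+(1-\bar\omega)\sum_t\omega_t\big[y^t+\Pi^{-1}(y^{t+1}-y^t)\big].$$

Since $\omega_{t-1}\ge(1-\pi_i)\omega_t$ and $\bar\omega\ge\omega_0/\pi_i$, each $\hat y_i$ is a convex combination of the $y_i^t$. Jensen's inequality then gives
$$\mathbb EG(\hat y)\le\bar\omega G(y^0)+\sum_t\omega_t\mathbb EG(\tilde y^t).$$

The definitions of $a^t$ and $c^t$ give $C\hat x=\sum_t\omega_tc^t+e_1$ and $-C^T\hat y=(1-\bar\omega)\sum_t\omega_ta^t+e_2$, with
$$e_1=\eta\sum_t\omega_t\mathbb E_t[y^{t+1}-y^t],\qquad e_2=(1-\bar\omega)\eta\sum_t\omega_t(x^{t+1}-x^t)-\bar\omega C^Ty^0 .$$
Use summation by parts, orthogonality of martingale differences, and (4.1). These bound the $L^2$ norms of $e_1$ and $e_2$ by $4\eta\bar\omega r$ and $3\eta\bar\omega r$, respectively.

A nonnegative convex $\rho^{-1}$-smooth function $f$ satisfies $f(a+e)\le2f(a)+\|e\|^2/\rho$. Apply this to $G^*$ and $H^*$ in
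$$\delta(w)=H(\hat x)+G^*(C\hat x)+G(\hat y)+H^*(-C^T\hat y).$$
We obtain $\mathbb E\,\delta(w)\le3\bar\omega\eta r^2+25\bar\omega^2\eta^2r^2/\rho\le\rho r^2/32$. ∎

*Proof of Theorem 9.* Given $z$, compute $w$ by Lemma 10. One further pass gives $w'=\arg\max_uQ^z(w,u)$ and $\delta(w)$. Put $e=w-z$, $e'=w'-z$, and $\varrho^2=\|e\|^2+\|e'\|^2$. Accept $w$ if $\delta(w)\le\rho\varrho^2/4$, and otherwise repeat.

With probability at least $1/2$ we have $\delta(w)\le\rho r^2/16$. Since $\delta(w)\ge\frac\rho2\|w-w^\sharp\|^2$, this implies $\|e\|\ge r/2$, so $w$ is accepted.

For every $u\in Z$,
$$Q(w,u)=Q^z(w,u)-\tfrac\rho2\|e\|^2+\tfrac\rho2\|u-z\|^2-\langle S_Le,u-z\rangle .$$
Strong concavity gives $Q^z(w,u)\le\delta(w)-\frac\rho2\|u-w'\|^2$. For an accepted $w$, therefore,
$$Q(w,u)\le\langle c,u-z\rangle-\tfrac\rho4\varrho^2,\qquad c:=\rho e'-S_Le. \tag{4.2}$$

Start with $\mathcal P$ equal to the whole space, and compute centers in the coordinates $u/s$, where $s^2=\epsilon/(2\rho)$. At each center $z$, obtain (4.2) and add the constraint $\langle c,u-z\rangle\ge0$. Stop when the minimum of the stored affine bounds is at most $\epsilon$ throughout the ball $\{\|u\|^2\le2\}\supseteq Z$. By the minimax theorem and convexity of $Q(\cdot,u)$, a convex combination of the accepted points then has gap at most $\epsilon$.

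If the method has not stopped, some $u^\circ$ in the ball satisfies, for every cut,
$$\langle c,u^\circ-z\rangle>\epsilon+\tfrac\rho4\varrho^2\ge\sqrt{\rho\epsilon}\,\varrho .$$
Let $B$ multiply $\operatorname{range}S_L$ by $1/\Lambda$ and fix its orthogonal complement. Then $s\|Bc\|\le s\sqrt2\,\rho\varrho=\sqrt{\rho\epsilon}\,\varrho$. So $u^\circ+sB\mathbb B\subseteq\mathcal P$, and
$$V(\mathcal P)\le4\rho/\epsilon+4\operatorname{rank}(L)\ln\Lambda .$$
By Lemma 1b), there are at most $1+20(\rho/\epsilon+\operatorname{rank}(L)\ln\Lambda)$ cuts. Each has expected cost $O(p\ln2p)$. ∎

For $L=0$, Theorem 9 gives $O\big(p\ln2p+\sum_i\|A_i\|\Omega_X\Omega_Y/\epsilon\big)$ for a certified gap. In general, $\sigma_i=\sigma$ gives the cost $O(p\kappa)$ once $\kappa\ge\ln(2p)(1+K\ln\Lambda)$.

### 4.3 Blocks with decaying singular values

For $q\ge2$, put $s_q=\big(\sum_i\sum_l\sigma_l(A_i)^q\big)^{1/q}$.

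**Corollary 11.** *Let $P_i$ project onto the left singular vectors of $A_i$ with singular values above a suitable common threshold. Then the cost in Corollary 6 is*
$$\tilde O\Big(p+p\,\big(s_q\Omega_X\Omega_Y/\epsilon\big)^{q/(q+1)}\Big).$$

*Proof.* Choose the threshold $\sigma$ so that $\kappa=(s_q\Omega_X\Omega_Y/\epsilon)^{q/(q+1)}$. Then $K\le(s_q/\sigma)^q=\kappa$, and so $\mathcal N(\kappa)=O(p+p\kappa)$. ∎

Counted in block products, the bound of [11] has the same form, with the Schatten $q$-norm of $A$ in place of $s_q$. That norm is at least $s_q$, and it is larger by the factor $p^{1/2-1/q}$ when the blocks coincide. Corollary 11 also counts the subproblems, which are free in [11]. On the other hand, it assumes that the projectors are available.

## 5 Concluding remarks

The outlying singular values of the blocks can be removed from the leading term of randomized primal-dual complexity, with no restriction on how the blocks are correlated. Their price is the cost $\tilde O(K+pK^{1/3}\kappa^{2/3})$, which grows more slowly in $1/\epsilon$.

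We prove no lower bound for the term $pK^{1/3}\kappa^{2/3}$, and we do not know whether it is necessary. It is dominated by the other terms when $\kappa\ge K$ or $\kappa\le K/p^{3/2}$. Between these values, it remains open whether $\tilde O(p+K+p\kappa)$ can be achieved. It would also be useful to replace (3.7) by a center that is cheap to update.
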